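# WHAT CORRELATIONAL QUERIES CAN SEE OF A REGULAR LANGUAGE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A regular language defines one Boolean function at each length. We determine, for every fixed regular language, how well correlational statistical queries learn that function on uniform binary inputs when the order of the coordinates is hidden. Along each residue class of lengths, the achievable error falls in finitely many steps, at integer powers of $n$, to a computable rational limit. Polynomial time approaches the limit to any inverse polynomial. Passing it by a constant takes exponentially many queries or exponentially small tolerance, even if no coordinate has moved by more than one place. For an automaton with $s$ states the last step occurs by $n^{2s^2}$ queries, and the quadratic order of this exponent is optimal. The limit is zero in every residue class exactly when adjacent letters commute in the bulk of a word. This condition is decidable in polynomial time from a deterministic automaton, and it is captured by a syntactic fragment of monadic second-order logic. Every first-order property of ordered words is therefore efficiently learnable, while an automaton with three states can be exponentially hard.

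## 1 INTRODUCTION

Anonymous (2026) asks which logically definable Boolean queries can be learned from correlations, the usual abstraction of gradient training. The learner knows the target up to a permutation of its coordinates. For targets of logarithmic arity, under mild further conditions, the answer is a fragment sFOM of first-order logic with majority, and the only obstruction is an unbounded leap. That paper also shows that the answer fails at larger arity. Its counterexample hides a secret in the orientations of many pairs of coordinates.

We remove the arity bound for the regular languages, which are the queries of monadic second-order logic on words (Büchi, 1960). Such a query can depend on all $n$ coordinates and have exponentially many nonzero Fourier coefficients. Its leap does not determine its cost: the full parity has leap $n$ and needs no queries.

The two obstructions behave very differently here. Once the learner may count letters modulo a constant, the leap of the part it can see is always bounded. Exchanging pairs of coordinates accounts for all super-polynomial hardness, and that hardness is always exponential.

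### 1.1 OUR RESULTS

Inputs are uniform on $\{-1,1\}^n$. The language $L$ is fixed and known, and constants may depend on it. The target is the indicator of $L$ at length $n$ with its coordinates permuted. We write $L\in\mathsf{Learn}$ when correlational queries reach every error $\varepsilon$ in time and inverse tolerance $\mathrm{poly}(n,1/\varepsilon)$.

**Theorem 1.1** (restated as Theorems 4.4 and 4.6). *Let $L$ be accepted by a deterministic automaton with $s$ states. There is a modulus $m$ such that each residue $r$ modulo $m$ has numbers*
$$\varepsilon_0\ge\varepsilon_1\ge\dots\ge\varepsilon_{2s^2-1}=\varepsilon_{2s^2}=\dots=\varepsilon_*$$
*with the following properties, for every fixed $w\ge0$ and all large $n\equiv r$.*

1. *For fixed $\varepsilon>0$, error $\varepsilon_w+\varepsilon$ is reached with $O(n^w)$ queries of constant tolerance.*
2. *Error $\varepsilon_w-\tau$ at tolerance $\tau$ requires $\Omega(\tau^2n^{w+1})-1$ queries.*
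3. *Error $\varepsilon_*+\varepsilon$ is reached in time and inverse tolerance $\mathrm{poly}(n,1/\varepsilon)$.*
4. *Error $\varepsilon_*-\tau$ at tolerance $\tau$ requires $\tau^22^{\Omega(n)}-1$ queries, even if the permutation is a product of disjoint adjacent transpositions.*

*The number $\varepsilon_*$ is rational and computable from the automaton.*

So no regular language has a cost strictly between polynomial and exponential. This gap does not extend to first-order logic with majority, where the sparse parities of Anonymous (2026, Theorem 6.3) have intermediate cost.

Say that $L$ *commutes in the bulk* if there is a word $z$ such that
$$uabv\in L\iff ubav\in L$$
for all letters $a,b$ and all words $u,v$ that both contain $z$ as a factor.

**Theorem 1.2** (restated as Theorem 5.2). *A regular language lies in $\mathsf{Learn}$ if and only if it commutes in the bulk, if and only if it is definable in the fragment $\mathsf{vMSO}$ of Definition 5.1. These conditions are decidable in polynomial time from a deterministic automaton.*

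The definition of sFOM refers to Fourier coefficients of the target, whereas $\mathsf{vMSO}$ is defined by the form of its sentences. It expresses every language of $\mathsf{FO}[<]$, first-order logic with order (Corollary 5.3).

The bound of $2s^2$ on the exponent is optimal up to a constant factor.

**Theorem 1.3** (restated as Theorem 4.8). *For every $k\ge2$, some language in $\mathsf{Learn}$ has a deterministic automaton with $3k+2$ states and needs $\Omega(n^{k^2-1})$ constant-tolerance queries to reach error $2^{-k-3}$, for infinitely many $n$.*

### 1.2 OUR TECHNIQUES

A long random word acts on the automaton as an element of the minimal ideal of its transition monoid. Exchanges of adjacent letters partition this ideal into classes. Averaging the target over these classes splits it into two parts.

The remainder after averaging is invisible. We build a word $W$ whose exchanges reach an entire class. A random input contains linearly many copies of $W$, and each copy shrinks the remainder's correlations by a constant factor.

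The average depends, with high probability, only on the two ends of the input and on a letter count. It may still involve arbitrarily many positions near the ends. Its conditional expectations have linear representations of dimension at most $s^2$. This lets a learner find each further position together with at most $2s^2-2$ others.

### 1.3 OTHER RELATED WORK

**Leap Complexity and Orbits.** For a fixed function of finitely many coordinates, Abbe et al. (2023) and Joshi et al. (2024) identify the leap as the exponent of correlational learning. Parts 1 and 2 of Theorem 1.1 extend this to regular languages. Our search and our polynomial lower bound adapt Algorithm 1 and Proposition B.6 of Anonymous (2026). The use of a group of transpositions comes from Theorem B.4 there. The adversary is that of Blum et al. (1994), and the second moment we bound is the orbit alignment of Abbe & Boix-Adserà (2022).

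**Learning Automata.** Earlier statistical-query lower bounds concern an unknown automaton of growing size. They follow from the hardness of parity (Kearns, 1998), or from random walks on symmetric groups over growing alphabets (Giapitzakis et al., 2025). Here the automaton is fixed, and we classify each one. For $\mathsf{FO}[<]$, the algorithm of Linial et al. (1993) gives quasipolynomial time, and Corollary 5.3 gives polynomial time.

**Classifications of Regular Languages.** Tesson & Thérien (2005) classify regular languages by worst-case communication complexity. Sin'ya (2015) shows that a regular language obeys the zero–one law exactly when its syntactic monoid has a zero. Our test uses the stability relation that Culik et al. (2002) introduced for road coloring. Two further tools are classical: Doeblin's minorization argument, and the shortening of words in a linear representation (Schützenberger, 1961).

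### 1.4 OPEN PROBLEMS

**Open Problem 1.4** (The exact exponent). Is the least $w$ with $\varepsilon_w=\varepsilon_*$ computable from the automaton?

**Open Problem 1.5** (Samples). Which regular languages have orbits that are efficiently learnable from random examples? Our lower bounds do not apply to that model. One instance asks whether the number of ones at odd positions is $3$, $4$ or $5$ modulo $6$. Its orbit is a candidate weak pseudorandom function of Boneh et al. (2018), restricted to balanced keys.

## 2 PRELIMINARIES

### 2.1 LANGUAGES AS QUERIES

Let $\Sigma=\{-1,1\}$ and let $L\subseteq\Sigma^*$ be regular. Put $f(x)=1$ for $x\in L$ and $f(x)=-1$ otherwise. On $\Sigma^n$ we use the inner product $\langle g,h\rangle=\mathbb E_x[g(x)h(x)]$, its norm $\|\cdot\|$, and the characters $\chi_S(x)=\prod_{i\in S}x_i$. For a permutation $\sigma$, put $g^\sigma(x)=g(x_{\sigma(1)},\dots,x_{\sigma(n)})$.

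The symbols $C,\kappa>0$ and $\theta\in(0,1)$ denote constants that may change between occurrences. They depend only on the automaton and on the width $w$, when there is one.

### 2.2 THE MINIMAL IDEAL AND ITS EXCHANGES

Fix a complete deterministic automaton for $L$ with $s$ states. A word $x$ induces a map $\eta(x)$ on the states, and these maps form a finite monoid $M$. Write $f=\varphi\circ\eta$. Let $K$ be the minimal ideal of $M$; Section A lists the facts we need about it.

Call a word *terminal* if its image lies in $K$. Any word with a terminal factor is terminal. Cutting a random word into blocks therefore gives
$$\Pr[\text{a uniform word of length }t\text{ is not terminal}]\le C\theta^t.\tag{1}$$

Fix $m\ge1$ such that $\mu^m$ is idempotent for every $\mu\in M$. Any multiple of $m$ would also serve. Let $c(x)\in\mathbb Z_m$ be the number of ones in $x$ modulo $m$, and let $\mathbf 1_c$ be the indicator of $c(x)=c$. Put $\nu(x)=(c(x),|x|\bmod m)$. The *type* of $x$ is $(\eta(x),\nu(x))$, and there are finitely many types.

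**Definition 2.1** (Exchange classes). An *exchange* replaces $\alpha\,\eta(ab)\,\beta$ by $\alpha\,\eta(ba)\,\beta$, where $\alpha,\beta\in K$ and $a,b\in\Sigma$. Let $\sim$ be the equivalence relation on $M$ generated by exchanges. Let $\bar\varphi(\mu)$ be the mean of $\varphi$ over the class of $\mu$, and put
$$\bar f=\bar\varphi\circ\eta,\qquad \Delta=f-\bar f.$$

**Lemma 2.2** (Structure of the classes, proved in Section B).

1. *For $\alpha\in K$ and $\mu,\mu'\in M$, the map $\beta\mapsto\mu\beta\mu'$ is a bijection from the class of $\alpha$ onto the class of $\mu\alpha\mu'$.*
2. *If $u,v$ are terminal and $\nu(y)=\nu(y')$, then $\eta(uyv)\sim\eta(uy'v)$.*
3. *There is a nonempty terminal word $W$, with disjoint marked pairs of adjacent positions, such that every member of the class of $\eta(W)$ is the image of a word obtained by transposing some marked pairs.*

We fix such a $W$ and write $B$ for its length.

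## 3 THE LEARNING MODEL

We use the model of Anonymous (2026). The target is $g=f^\sigma$ on $\Sigma^n$, with $\sigma$ unknown. A *correlational query* of tolerance $\tau$ is a function $\psi:\Sigma^n\to[-1,1]$, and any number within $\tau$ of $\langle g,\psi\rangle$ is a legal answer. We count the rounding of answers as part of the tolerance.

A learner is deterministic and outputs $h:\Sigma^n\to\{-1,1\}$. It *reaches error* $\varepsilon$ if
$$\Pr[h\ne g]=\tfrac12\left(1-\langle h,g\rangle\right)\le\varepsilon$$
for every target and all legal answers. The distribution is known and the labels are binary, so general statistical queries reduce to correlational ones (Bshouty & Feldman, 2002). Our lower bounds therefore cover them too.

**Lemma 3.1** (Adversary, proved in Section B). *Let $g$ be a random target and $g_0$ a fixed real function. Suppose $\mathbb E_g\langle\psi,g-g_0\rangle^2\le\lambda$ for every query function $\psi$. A learner with at most $q$ queries of tolerance at least $\tau$, where $(q+1)\lambda<\tau^2$, has error at least $\frac12(1-\mathbb E|g_0|-\tau)$ for some target and some legal answers.*

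## 4 THE LEARNING CURVE OF A REGULAR LANGUAGE

Throughout this section, fix a residue $r$ and let $n\equiv r\pmod m$.

### 4.1 THE END FUNCTION

Let $I=\mathbb Z\setminus\{0\}$ and $I_t=\{i\in I:|i|\le t\}$. Positive indices count from the start of a word and negative indices from its end. Accordingly, we identify position $i\in[n]$ with the index $i$ if $i\le n/2$, and with $i-n-1$ otherwise. A uniform $\xi\in\Sigma^I$ almost surely has a terminal prefix $u=\xi_1\cdots\xi_t$ and a terminal suffix $v=\xi_{-t'}\cdots\xi_{-1}$.

**Definition 4.1** (End function). For such $\xi$ and for $c\in\mathbb Z_m$, put $F(\xi,c)=\bar f(uyv)$, where $y$ is any word with $\nu(uyv)=(c,r)$.

By Lemma 2.2(2), the value does not depend on the choice of $y$, $u$ or $v$. For finite $S\subset I$ and arbitrary $V\subseteq I$, put
$$\widehat F(S,c)=\mathbb E_\xi[F(\xi,c)\chi_S(\xi)],\qquad F_V(\xi,c)=\mathbb E[F(\xi,c)\mid\xi_V].$$
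The notation $\mathbb E|F_V|$ averages over uniform $\xi$ and uniform $c$.

If the prefix and suffix of length $t$ are terminal, they determine $F$. So (1) and Parseval give
$$\sum_{S\not\subseteq I_t}\widehat F(S,c)^2\le C\theta^t,\qquad
\Pr_x\left[\bar f(x)\ne F_{I_t}(x,c(x))\right]\le C\theta^t,\tag{2}$$
the second for $2t\le n$.

**Definition 4.2** (Chains and error levels). The *weight* of a finite set $S$ is $\max_c|\widehat F(S,c)|/m$. An index is *relevant* if it lies in a set of positive weight. A *$(w,\tau)$-chain* is a finite sequence of sets of weight at least $\tau$, each having at most $w$ elements outside the earlier sets. Let $U_w$ be the union of all sets in all $(w,\tau)$-chains with $\tau>0$. Put
$$\varepsilon_w=\tfrac12\left(1-\mathbb E|F_{U_w}|\right),\qquad\varepsilon_*=\tfrac12\left(1-\mathbb E|F|\right).$$

The levels $\varepsilon_w$ are nonincreasing, by Jensen's inequality. The value of $F$ is determined by $c$ and by the types of the shortest terminal prefix and suffix. The laws of these types are hitting distributions of finite Markov chains with rational transitions. Hence $\varepsilon_*$ is rational and computable.

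**Lemma 4.3** (Bounded leap, proved in Section B). *There is $\gamma>0$ such that, for every $t$, some $(2s^2-1,\gamma2^{-t})$-chain covers all relevant indices in $I_t$. In particular, $\varepsilon_w=\varepsilon_*$ for $w\ge2s^2-1$.*

### 4.2 THE UPPER BOUND: SEARCH WITH A COUNTER

Permutations preserve $c(x)$, so the learner can use it before it has located any coordinate. Algorithm 1 in Section B searches with the queries $\chi_S\mathbf 1_c$.

**Theorem 4.4** (Upper bounds, proved in Section B). *For fixed $w\ge0$ and $\varepsilon>0$, error $\varepsilon_w+\varepsilon$ is reached with $O(n^w)$ queries of constant tolerance, the constants depending on $L$, $w$ and $\varepsilon$. For every $\varepsilon\in(0,1)$, error $\varepsilon_*+\varepsilon$ is reached in time and inverse tolerance $\mathrm{poly}(n,1/\varepsilon)$.*

### 4.3 THE LOWER BOUNDS

Choose disjoint intervals of length $B$ in $[n]$, called *blocks*, and copy the marks of $W$ into each. The *exchange group* of these blocks is generated by the transpositions of their marked pairs.

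**Lemma 4.5** (The remainder is invisible, proved in Section B). *Let $H$ be the exchange group of $N$ blocks. For every $\psi$ with $\|\psi\|\le1$,*
$$\mathbb E_{\sigma\in H}\langle\psi,\Delta^\sigma\rangle^2\le4\left(1-4^{-B}\right)^N.$$

**Theorem 4.6** (Lower bounds, proved in Section B). *Fix $w\ge0$. There is $\kappa>0$ such that the following hold for all large $n$ and all $\tau\in(0,1)$, for a learner with at most $q$ queries of tolerance at least $\tau$.*

1. *If it reaches error $\varepsilon_w-\tau$, then $q+1\ge\kappa\tau^2n^{w+1}$.*
2. *If it reaches error $\varepsilon_*-\tau$, then $q+1\ge\tau^22^{\kappa n}$. This remains true if $\sigma$ is promised to be a product of disjoint adjacent transpositions.*

**Example 4.7.** Take states $p_1,p_2,p_3$, with $p_1$ initial and the only accepting state. Let the letter $1$ transpose $p_1,p_2$, and let $-1$ transpose $p_2,p_3$. Then $K=M=S_3$, and the classes are the two cosets of $A_3$. Each coset has one element fixing $p_1$, so $F=-1/3$ and $\varepsilon_*=1/3$. Improving on the constant hypothesis by any fixed amount is exponentially hard.

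### 4.4 THE QUADRATIC EXPONENT IS NECESSARY

The obvious automaton for the parity of the first $\ell$ letters has about $2\ell$ states. Two cycles of coprime lengths can force a parity of the same size with only $O(\sqrt\ell)$ states.

**Theorem 4.8** (Restatement of Theorem 1.3, proved in Section B). *For each $k\ge2$ there are $\kappa>0$ and a language in $\mathsf{Learn}$, accepted with $3k+2$ states, with the following property for infinitely many $n$. Reaching error $2^{-k-3}$ with $q$ queries of tolerance at least $\tau$, where $\tau\le2^{-k-3}$, requires $q+1\ge\kappa\tau^2n^{k^2-1}$.*

## 5 CORRELATIONALLY VISIBLE MSO

We read a nonempty word as a linear order with a unary predicate for the letter $1$. For a sentence $\phi$ of monadic second-order logic (MSO), let $\phi^{\le y}$ and $\phi^{\ge y}$ be its relativizations to the positions at most $y$ and at least $y$.

**Definition 5.1** ($\mathsf{vMSO}$). The sentences of $\mathsf{vMSO}$ are the Boolean combinations of sentences of three kinds, where $\phi$ is any MSO sentence.

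- *Ends:* $\exists y\,\phi^{\le y}$ or $\exists y\,\phi^{\ge y}$.
- *Counts:* "the number of occurrences of the letter $a$ is $j$ modulo $d$", for fixed $a,j,d$.
- *Exceptions:* $\phi\wedge{}$"the factor $z$ does not occur", for a fixed word $z$.

A state is *recurrent* if it can be reached back from every state that it reaches. A pair of states $(p,p')$ is *stable* if for every word $u$ there is a word $v$ with $p\cdot uv=p'\cdot uv$.

**Theorem 5.2** (Characterization, restatement of Theorem 1.2, proved in Section B). *For a regular language $L\subseteq\Sigma^*$, the following are equivalent.*

1. *$L\in\mathsf{Learn}$.*
2. *Every fixed positive error is reached with $2^{o(n)}$ queries of tolerance $2^{-o(n)}$.*
3. *$L$ commutes in the bulk.*
4. *In the minimal automaton, $(p\cdot ab,\,p\cdot ba)$ is stable for every recurrent state $p$ and all letters $a,b$.*
5. *$L$ is definable in $\mathsf{vMSO}$ on nonempty words.*

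*Condition 4 is decidable in polynomial time.*

**Corollary 5.3** (proved in Section B). *Every language definable in $\mathsf{FO}[<]$ lies in $\mathsf{Learn}$. The regular languages in $\mathsf{Learn}$ are closed under Boolean operations.*

## REPRODUCIBILITY STATEMENT

Section B contains the proofs, and Section A states the results they import. No argument relies on a computer calculation.

## A BACKGROUND ON MONOIDS AND ON THE LOGIC

A finite monoid $M$ has a unique minimal nonempty two-sided ideal $K$, and $K$ is completely simple (Howie, 1995, Chapter 3). We use two consequences.

- **(K1)** For $\alpha\in K$ and $\mu\in M$, there are $\mu',\mu''\in M$ with $\alpha\mu\mu'=\alpha=\mu''\mu\alpha$.
- **(K2)** For every idempotent $e\in K$, the set $eMe$ is a group with identity $e$, and $K=MeM$.

On nonempty words, MSO defines exactly the regular languages (Büchi, 1960). A regular language is definable in $\mathsf{FO}[<]$ exactly when every group in the transition monoid of its minimal automaton is trivial (Schützenberger, 1965; McNaughton & Papert, 1971).

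## B PROOFS

**Proof of Lemma 2.2.** *Multiplication matches classes.* Since $K$ is an ideal, multiplying an exchange on either side gives an exchange. So multiplication maps classes into classes.

If $\alpha'\sim\alpha$, then $\alpha'\in M\alpha\cap\alpha M$. It suffices to check this for one exchange, with $\alpha=\beta\eta(ab)\beta'$ and $\alpha'=\beta\eta(ba)\beta'$. By (K1), $\beta'\in M\alpha$ and $\beta\in\alpha M$, which gives the claim.

Given $\mu$, choose $\mu'$ with $\alpha\mu\mu'=\alpha$. Then $\alpha'\mu\mu'=\alpha'$ for every $\alpha'\in M\alpha$. Hence right multiplication by $\mu$ injects the class of $\alpha$ into the class of $\alpha\mu$. By the same argument, right multiplication by $\mu'$ injects the second class into the first. The classes are finite, so both maps are bijections. Left multiplication is symmetric.

*Only counts matter between terminal words.* Transposing adjacent letters of $y$ in $uyv$ is an exchange. So rearranging $y$ preserves the class. For a letter $a$, use (K1) to choose a word $y_0$ with $\eta(ua^my_0)=\eta(u)$. Then
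$$\eta(ua^myv)=\eta(ua^my_0a^myv)\sim\eta(ua^{2m}y_0yv)=\eta(ua^my_0yv)=\eta(uyv).$$
Thus inserting $a^m$ also preserves the class. If $\nu(y)=\nu(y')$, such insertions turn $y$ and $y'$ into rearrangements of each other.

*The word $W$.* Take a nonempty terminal word $z$ and put $e=\eta(z^m)$. The class of $e$ lies in $Me\cap eM=eMe$, which is a group by (K2). Let $\alpha$ be in this class, and let $e=\alpha_0,\dots,\alpha_j=\alpha$ be a sequence of exchanges. Put $d_i=\alpha_i\alpha_{i-1}^{-1}$, so that $\alpha=d_j\cdots d_1$.

Multiplying the $i$-th exchange on the right by $\alpha_{i-1}^{-1}$ gives an exchange from $e$ to $d_i$. So some word of image $e$ has an adjacent pair whose transposition changes the image to $d_i$. Mark that pair, and concatenate these words in the order $j,\dots,1$ to form $W_\alpha$.

Let $W$ be $z^m$ followed by all the words $W_\alpha$. Its image is $e$. Transposing exactly the marked pairs of $W_\alpha$ changes its image to $\alpha$. □

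**Proof of Lemma 3.1.** Answer each query $\psi$ by $\langle\psi,g_0\rangle$. By Markov's inequality, for each fixed $\psi$, the event $|\langle\psi,g-g_0\rangle|>\tau$ has probability at most $\lambda/\tau^2$. The first $q$ answers are therefore all legal for some target, so the learner halts within $q$ queries.

Its queries and its output $h$ do not depend on $g$. Apply a union bound to these at most $q+1$ functions. Some target makes all the answers legal and satisfies
$$\langle h,g\rangle\le\langle h,g_0\rangle+\tau\le\mathbb E|g_0|+\tau.\qquad\square$$

**Proof of Lemma 4.5.** *Reduction to one character.* The group $H$ is generated by disjoint transpositions. For each homomorphism $\rho:H\to\{-1,1\}$, put $\Delta_\rho=\mathbb E_\sigma[\rho(\sigma)\Delta^\sigma]$, and define $\psi_\rho$ likewise. These are orthogonal decompositions of $\Delta$ and $\psi$, and
$$\langle\psi,\Delta^\sigma\rangle=\sum_\rho\rho(\sigma)\langle\psi_\rho,\Delta_\rho\rangle.$$
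Orthogonality of the characters and Cauchy–Schwarz give
$$\mathbb E_\sigma\langle\psi,\Delta^\sigma\rangle^2=\sum_\rho\langle\psi_\rho,\Delta_\rho\rangle^2\le\max_\rho\|\Delta_\rho\|^2.$$

Fix $\rho$. Call a block *odd* if $\rho$ is $-1$ on the transposition of one of its marked pairs, and select one such pair. Call the other blocks *even*.

*Odd blocks.* Suppose a selected pair carries equal letters in $x$. Its transposition fixes $x$ and changes the sign of $\Delta_\rho$. Hence $\Delta_\rho(x)=0$.

*Even blocks.* Suppose $j$ even blocks of $x$ spell $W$. Fix the action of $\sigma$ on all other blocks, which fixes $\rho(\sigma)$. The $j$ permuted copies of $W$ have independent images in $M$. By Lemma 2.2(3), each image takes every value in the class of $\eta(W)$ with probability at least $2^{-B}$.

We may therefore sample each image by first tossing a coin that shows heads with probability $2^{-B}$. On heads we draw uniformly from that class, and on tails from the remaining law.

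Condition on the coins, and suppose one shows heads. Condition also on the images of the other $j-1$ copies. By Lemma 2.2(1), the image of the whole word is now uniform on one class. The mean of $\varphi-\bar\varphi$ on a class is zero. So only the outcome with no heads contributes, and $|\Delta_\rho(x)|\le2(1-2^{-B})^j$.

*Averaging over the input.* We have shown that $|\Delta_\rho(x)|\le2\prod_{i=1}^Nb_i(x)$, with the following factors.

- For an odd block, $b_i$ is $0$ if the selected letters agree, and $1$ otherwise. So $\mathbb E\,b_i^2=1/2$.
- For an even block, $b_i$ is $1-2^{-B}$ if the block spells $W$, and $1$ otherwise. So $\mathbb E\,b_i^2\le1-4^{-B}$.

The factors are independent, and $1/2\le1-4^{-B}$. Thus $\|\Delta_\rho\|^2\le4(1-4^{-B})^N$. □

The next lemma shows that queries to $f$ measure the coefficients of $F$. We use one elementary fact repeatedly. If a linear number of letters remain uniform after conditioning on the others, then $c(x)$ is within $C\theta^n$ of uniform. Indeed, $|(1+\omega)/2|<1$ for every $m$-th root of unity $\omega\ne1$.

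**Lemma B.1** (Measuring the end function). *For $S\subseteq[n]$ with $|S|\le n/(8B)$ and for every $c$,*
$$\left|\langle f,\chi_S\mathbf 1_c\rangle-\widehat F(S,c)/m\right|\le C\theta^n.$$

**Proof.** We may assume that $n$ is large. Choose at least $\lfloor n/B\rfloor-|S|\ge n/(2B)$ blocks disjoint from $S$. Their exchange group fixes $\chi_S\mathbf 1_c$. So Lemma 4.5 gives $|\langle\Delta,\chi_S\mathbf 1_c\rangle|\le C\theta^n$, and we may replace $f$ by $\bar f$.

Put $t=\lfloor n/3\rfloor$. By (2), we may further replace $\bar f(x)\mathbf 1_c(x)$ by $F_{I_t}(x,c)\mathbf 1_c(x)$. At least $n/5$ positions lie outside $I_t\cup S$, and averaging over them replaces $\mathbf 1_c$ by $1/m$. Each replacement costs at most $C\theta^n$.

The result is $\widehat F(S,c)/m$ if $S\subseteq I_t$, and zero otherwise. In the second case $|\widehat F(S,c)|\le C\theta^n$ by (2). □

**Proof of Lemma 4.3.** *Finitely many conditional expectations.* For arbitrary words $u,v$, let $J(u,c,v)$ be the expectation of $F(\xi,c)$ given that $\xi$ has prefix $u$ and suffix $v$. By Definition 4.1, it depends only on $c$ and on the types of $u$ and $v$. So there is $\gamma_0>0$ such that distinct values of $J$ differ by at least $\gamma_0$.

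*A representation of dimension $s^2$.* Fix an $m$-th root of unity $\omega$, and put
$$J_\omega(u,v)=\frac1m\sum_c\omega^cJ(u,c,v).$$
Let $T_{-1}$ be the transition matrix of the letter $-1$, and let $T_1$ be $\omega$ times that of the letter $1$. Extend $T$ multiplicatively to words, and put $A=(T_1+T_{-1})/2$. Let $\mathbf a$ indicate the initial state, and let $\mathbf b$ be $1$ on accepting states and $-1$ elsewhere.

The expectation of $f(x)\omega^{c(x)}$, given prefix $u$ and suffix $v$, is
$$\mathbf a^{\mathsf T}T_uA^{n-|u|-|v|}T_v\mathbf b.$$
Expanding the conditioning in characters and applying Lemma B.1 shows that this tends to $J_\omega(u,v)$ along $n\equiv r$.

The powers of $A$ are bounded. Hence
$$A^j=\sum_{\lambda\in\Lambda}\lambda^jP_\lambda+o(1),$$
where $\Lambda$ is the set of at most $s$ eigenvalues of modulus one and the $P_\lambda$ are their spectral projections. By simultaneous approximation, we can let $n\to\infty$ along a subsequence with $n\equiv r$ and $\lambda^n\to\lambda^r$ for all $\lambda\in\Lambda$. This gives
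$$J_\omega(u,v)=\sum_{\lambda\in\Lambda}\lambda^{r-|u|-|v|}\,\mathbf a^{\mathsf T}T_uP_\lambda T_v\mathbf b
=\tilde{\mathbf a}^{\mathsf T}\tilde T_u\tilde P\tilde T_v\tilde{\mathbf b}.\tag{3}$$
Here $\tilde T_a=\bigoplus_\lambda\lambda^{-1}T_a$ and $\tilde P=\bigoplus_\lambda\lambda^rP_\lambda$, and the vectors are repeated in each summand. The dimension is at most $s^2$.

*Short witnesses.* Let $j>0$ be relevant. Conditioning on a long enough prefix and suffix exposes a nonzero coefficient containing $j$. So there are words $u_+,u_-$ of length $j$, differing only in their last letter, and words $u',v$, such that
$$J(u_+u',c,v)\ne J(u_-u',c,v)\quad\text{for some }c.\tag{4}$$
By Fourier inversion on $\mathbb Z_m$ and (3), condition (4) is equivalent to
$$\tilde{\mathbf a}^{\mathsf T}(\tilde T_{u_+}-\tilde T_{u_-})\,\tilde T_{u'}\tilde P\tilde T_v\tilde{\mathbf b}\ne0\quad\text{for some }\omega.$$

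For a nonzero row vector $\mathbf y$, the spaces $\operatorname{span}\{\mathbf y\tilde T_{u'}:|u'|\le i\}$ grow strictly with $i$ until they become constant. They are therefore constant from $i=s^2-1$ on. So we can choose $u'$ of length at most $s^2-1$. The same argument on columns then shortens $v$ to at most that length.

*The chain.* For these words, the two sides of (4) differ by at least $\gamma_0$. Let $V$ be the set of conditioned indices, so $|V|\le j+2s^2-2$. The difference is twice a signed sum of the $2^{|V|-1}$ coefficients $\widehat F(S,c)$ with $j\in S\subseteq V$. Hence one such set $S_j$ has weight at least $\gamma2^{-j}$, where $\gamma=\gamma_02^{-2s^2}/m$.

This set has at most $2s^2-1$ elements outside $\{1,\dots,j-1\}$, and all its elements are relevant. List the sets $S_j$ for relevant $j\le t$ in increasing order. Each element of $S_j$ in $\{1,\dots,j-1\}$ is covered by an earlier set, so the list is a $(2s^2-1,\gamma2^{-t})$-chain. Interchanging rows and columns in (3) gives a chain for the negative indices. Concatenate the two. □

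**Algorithm 1** (Search with a counter, at width $w$ and threshold $\tau$).

1. Set $U=\emptyset$.
2. For each $S\subseteq[n]$ with $|S\setminus U|\le w$ and each $c$, estimate $\langle g,\chi_S\mathbf 1_c\rangle$ within $\tau/4$. Accept $S$ if one of its estimates has magnitude at least $\tau/2$.
3. Add the elements of all accepted sets to $U$. If $U$ grew, return to step 2.
4. For each $y\in\Sigma^U$ and each $c$, estimate $\langle g,\mathbf 1[x_U=y]\mathbf 1_c\rangle$ within $\tau/(2m2^{|U|})$. Output the function of $(x_U,c(x))$ given by the signs of these estimates, with $\operatorname{sign}(0)=1$.

**Lemma B.2** (The search follows every chain). *Fix $w$. There is $\kappa>0$ such that, for large $n$ and $2^{-\kappa n}\le\tau\le1/2$, Algorithm 1 makes at most $(n+1)^w\tau^{-O(1)}$ queries of tolerance at least $\tau^{O(1)}$. Its error is at most $\frac12(1-\mathbb E|F_V|)+\tau$ whenever $V$ is the union of a $(w,\tau)$-chain.*

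**Proof.** The algorithm treats coordinates symmetrically, so we name them by their true positions and take $g=f$. By (2), there is $t=O(\log(1/\tau))$ such that every set of weight at least $\tau/8$ lies in $I_t$. Let $\delta$ be the error bound of Lemma B.1. For small $\kappa$ and large $n$,
$$2t+w\le n/(8B)\qquad\text{and}\qquad m4^t\delta\le\tau/8.$$

*The search stays near the ends.* While $U\subseteq I_t$, every estimate in step 2 is within $3\tau/8$ of $\widehat F(S,c)/m$. An accepted set then has weight at least $\tau/8$, so it lies in $I_t$. Thus $U\subseteq I_t$ throughout. There are at most $2t+1$ rounds, each of at most $m4^t(n+1)^w$ queries. Step 4 adds at most $m4^t$ queries.

*It finds $V$.* Every examined set of weight at least $\tau$ is accepted. Suppose some set of the chain is not contained in the final $U$, and take the first one. It has at most $w$ elements outside $U$, so the last round would have accepted it and enlarged $U$. Hence $V\subseteq U$.

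*The hypothesis.* Put $h_V(x)=\operatorname{sign}F_V(x,c(x))$. This is a combination of the functions $\chi_S\mathbf 1_c$ with $S\subseteq V$, with coefficients of magnitude at most one. Lemma B.1 gives
$$\langle f,h_V\rangle\ge\mathbb E|F_V|-m4^t\delta\ge\mathbb E|F_V|-\tau.$$
A wrong sign in step 4 loses at most twice the tolerance on its cell. So the output has correlation within $\tau$ of the best Boolean function of $(x_U,c(x))$. Its correlation is therefore at least $\mathbb E|F_V|-2\tau$. □

**Proof of Theorem 4.4.** A concatenation of chains of width $w$ is again such a chain, at the smaller threshold. So $U_w$ is an increasing union of sets $V$, each the union of one chain, and $F_V\to F_{U_w}$ in $L^2$. Choose $V$ with $\mathbb E|F_V|\ge\mathbb E|F_{U_w}|-\varepsilon$. Apply Lemma B.2 with a constant $\tau\le\min(\varepsilon,1)/2$ that is below all weights in its chain. This proves the first claim for large $n$. At the remaining lengths, query the indicator of every point.

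For the second claim, (2) gives $t=O(\log(2/\varepsilon))$ with $\mathbb E|F_{I_t}|\ge\mathbb E|F|-\varepsilon$. The union $V$ of the chain in Lemma 4.3 contains all relevant indices of $I_t$, so $\mathbb E|F_V|\ge\mathbb E|F_{I_t}|$. Run Algorithm 1 with
$$w=2s^2-1,\qquad\tau=\min(\varepsilon/2,\gamma2^{-t}).$$
Then $1/\tau\le\mathrm{poly}(1/\varepsilon)$, the time is polynomial, and the error is at most $\varepsilon_*+\varepsilon$.

If Lemma B.2 does not apply, then $n$ is bounded or $\tau<2^{-\kappa n}$. In both cases $2^n\le\mathrm{poly}(1/\varepsilon)$. Querying the indicator of every point at tolerance $2^{-n-1}$ then recovers the target exactly. □

**Proof of Theorem 4.6.** Let $H$ be the exchange group of at least $n/(4B)$ blocks in the middle third of $[n]$.

*The exponential bound.* Take $\sigma$ uniform in $H$, and put $g_0=\bar f$. Then
$$f^\sigma-g_0=\Delta^\sigma+(\bar f^\sigma-\bar f).$$
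By Lemma 2.2(2), the second term vanishes when both outer thirds are terminal. By (1) and Lemma 4.5, Lemma 3.1 therefore applies with $\lambda=C\theta^n$. Also $\mathbb E|\bar f|\le\mathbb E|F|+C\theta^n$, by (2) and the equidistribution of $c(x)$.

Choose $\kappa$ so that $C\theta^n<2^{-\kappa n}$ for large $n$. Suppose $q+1<\tau^22^{\kappa n}$. Then $(q+1)\lambda<\tau^2$ and $\tau>C\theta^n$. Some target therefore has error at least $\varepsilon_*-(\tau+C\theta^n)/2>\varepsilon_*-\tau$. This proves part 2.

*The polynomial bound.* Put $t=\lfloor\sqrt n\rfloor$ and $V=U_w\cap I_t$. Take $\sigma$ uniform among the permutations that fix $V$ pointwise. They all preserve $g_0(x)=F_V(x,c(x))$. We have
$$f-g_0=\Delta+\left(\bar f-F_{I_t}(x,c(x))\right)+\sum_{\emptyset\ne T\subseteq I_t\setminus V}\chi_TG_T,\tag{5}$$
where
$$G_T(x)=\sum_{R\subseteq V}\widehat F(R\cup T,c(x))\chi_R(x).$$
Fix a query function $\psi$, and use the seminorm $\|e\|_*=(\mathbb E_\sigma\langle\psi,e^\sigma\rangle^2)^{1/2}$.

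The group fixing $V$ contains $H$. Applying Lemma 4.5 on each coset gives $\|\Delta\|_*\le C\theta^n$. The second term of (5) has seminorm at most $C\theta^t$, by (2).

If $1\le|T|\le w$, then $G_T=0$. Otherwise some $R\cup T$ has positive weight. It could be appended to a chain covering $R$, which would put $T$ inside $U_w$.

Now let $|T|=j>w$. The function $G_T$ is invariant under $\sigma$, and $\sigma(T)$ is a uniform $j$-subset of $[n]\setminus V$. Parseval's identity for $\psi G_T$ gives
$$\|\chi_TG_T\|_*^2=\mathbb E_\sigma\langle\psi G_T,\chi_{\sigma(T)}\rangle^2\le\frac{\|G_T\|^2}{\binom{n-|V|}{j}}\le\|G_T\|^2\left(\frac{2j}n\right)^j.$$

Enumerate $I$ as $1,-1,2,-2,\dots$, and let $d(T)$ be the place of the last element of $T$ in this list. By (2),
$$\|G_T\|\le\Big(\sum_c\sum_{R\subseteq V}\widehat F(R\cup T,c)^2\Big)^{1/2}\le C\theta^{d(T)}.$$
Summing over the gaps between successive elements gives $\sum_{|T|=j}\theta^{d(T)}\le(\theta/(1-\theta))^j$. So the last sum in (5) has seminorm at most
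$$C\sum_{j=w+1}^{2t}\left(\frac{Cj}{n}\right)^{j/2}=O\left(n^{-(w+1)/2}\right).$$
For the last estimate, each term with $j\le2w+2$ has that order. The later terms are bounded by the geometric series $\sum_{j\ge2w+3}(2C/\sqrt n)^{j/2}$.

Thus Lemma 3.1 applies with $\lambda=C_1n^{-w-1}$, for a constant $C_1\ge1$. Equidistribution of $c(x)$ and Jensen's inequality give $\mathbb E|g_0|\le\mathbb E|F_{U_w}|+C\theta^n$. Suppose $q+1<\tau^2n^{w+1}/C_1$. Then $\tau>n^{-(w+1)/2}>C\theta^n$, and some target has error greater than $\varepsilon_w-\tau$. This proves part 1. □

**Proof of Theorem 5.2.** Use the minimal automaton. Every state is reachable and distinct states are distinguishable. So distinct elements $\beta,\beta'\in M$ satisfy $\varphi(\mu\beta\mu')\ne\varphi(\mu\beta'\mu')$ for some $\mu,\mu'$. Let $(*)$ be the statement that $\sim$ is equality.

*Learnability.* Under $(*)$, the function $F$ takes values in $\{-1,1\}$. Then $\varepsilon_*=0$ in every residue class, and Theorem 4.4 gives condition 1. Condition 1 implies condition 2.

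Suppose $(*)$ fails. Then some exchange changes an element. By minimality, there are terminal words $u,v$ such that exactly one of $uabv$ and $ubav$ lies in $L$. Hence $|\bar f(uabv)|<1$. For the residue $r=|uabv|\bmod m$, we get $|F|<1$ with positive probability, so $\varepsilon_*>0$. Theorem 4.6(2) now rules out condition 2 at error $\varepsilon_*/2$.

*Commutation.* Under $(*)$, any terminal word $z$ witnesses condition 3. Conversely, let $z$ witness condition 3. By (K1), every element of $K$ is the image of a word containing $z$. So no context distinguishes the two sides of an exchange, and minimality gives $(*)$.

*The automaton.* The recurrent states are exactly the states $p\cdot\alpha$ with $\alpha\in K$. Such a state is recurrent by (K1). Conversely, a recurrent state returns to itself along some extension of any terminal word.

A pair is stable exactly when every $\beta\in K$ merges it. If every $\beta$ does, extend any given word by a terminal word. Conversely, stability gives $\mu$ such that $\beta\mu$ merges the pair, and (K1) gives $\beta=\beta\mu\mu'$ for some $\mu'$.

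Condition 4 thus says that $\alpha\eta(ab)\beta=\alpha\eta(ba)\beta$ for all $\alpha,\beta\in K$, which is $(*)$. After minimization, it can be tested by reachability on states and on pairs of states.

*From $(*)$ to the logic.* Fix a nonempty terminal word $z$. In a word containing $zz$, the shortest terminal prefix and the shortest terminal suffix do not overlap. By Lemma 2.2(2), their types and the two letter counts modulo $m$ determine membership in $L$.

The terminal words of a given type that have no proper terminal prefix form a regular language. So the type of the shortest terminal prefix is described by a sentence of the first kind. The same holds for the suffix and for the occurrence of $zz$. The counts are sentences of the second kind. One sentence of the third kind describes the members of $L$ that omit $zz$.

*From the logic to commutation.* Condition 3 is preserved by Boolean operations, since we can concatenate the witnesses $z$. It holds for counts. It holds for an exception, with the omitted factor as witness.

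The language of $\exists y\,\phi^{\le y}$ is regular and closed under appending letters. Let $z$ be terminal for its minimal automaton. A word $u$ containing $z$ leads to a recurrent state. If some extension of $u$ is accepted, a further extension returns to that state, so $u$ and all its extensions are accepted. Membership therefore does not depend on the letters after $u$. The case of $\exists y\,\phi^{\ge y}$ follows by reversal. □

**Proof of Corollary 5.3.** Let $L$ be definable in $\mathsf{FO}[<]$, use its minimal automaton, and let $e\in K$ be idempotent. The group $eMe$ is trivial. It contains the class of $e$, as shown in the proof of Lemma 2.2. Since $K=MeM$, Lemma 2.2(1) makes every class a singleton, which is $(*)$. Closure under Boolean operations follows from condition 5 of Theorem 5.2. □

**Proof of Theorem 4.8.** *The language.* Read the input in chunks of $k$ letters, each consisting of $k-1$ data letters and then one control letter. Stop at the first control letter equal to $1$. Accept if the data read so far contain an odd number of ones and the number of remaining letters is divisible by $k+1$. Reject in all other cases, including when there is no stop.

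The position in the chunk and the parity use $2k$ states. The final counter uses $k+1$ states, and one more state rejects forever. Every word containing $k$ consecutive ones has stopped, and after the stop only the length matters. So the language commutes in the bulk. By Theorem 5.2 and its proof, it lies in $\mathsf{Learn}$, and $\bar f=f$ for its minimal automaton.

*The end function.* Take $m$ divisible by $k+1$, and take $r=0$. If the stop occurs in chunk $j$, the remaining length is $n-jk\equiv j\pmod{k+1}$. Thus $F=1$ exactly when $k+1$ divides $j$ and the data of the first $j$ chunks have odd parity.

Let $P$ be the set of data positions in the first $k+1$ chunks, and put $\ell=|P|=k^2-1$. Flipping two letters of $P$ never changes $F$. So every set of positive weight contains all of $P$ or none of it. The first set of a chain to meet $P$ would introduce at least $\ell$ indices. Hence $U_{\ell-1}$ is disjoint from $P$.

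*The error level.* Let $F'$ be $F$ with one fixed letter of $P$ flipped. Then $F$ and $(F+F')/2$ have the same conditional expectation given the letters in $U_{\ell-1}$. The second function vanishes when $j=k+1$, an event of probability $2^{-k-1}$. Therefore $\varepsilon_{\ell-1}\ge2^{-k-2}$.

For $\tau\le2^{-k-3}$, we have $2^{-k-3}\le\varepsilon_{\ell-1}-\tau$. Theorem 4.6(1) with $w=\ell-1$ gives the stated bound at all large multiples $n$ of $m$. □
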